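# Exact Contraction Rates and Layer-Wise Node Recovery in Variational Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab priors on nodes allow a Bayesian neural network to be pruned while it is trained. Jantre, Bhattacharya and Maiti proved that the resulting mean-field variational posterior contracts. Their squared rate grows linearly with the width before pruning, and their theorem does not identify the selected architecture. We first prove an oracle inequality that improves their rate throughout their setting. For activations that vanish at the origin, it depends on the initial width only through a logarithm. We then find the exact rate when the regression function is a deep tanh or swish network. For almost every such network, the variational posterior selects the true number of nodes in every layer and contracts at the rate $n^{-1/2}$, and its rescaled risk has an explicit limit law. The initial width may be as large as $e^{o(n)}$, the weights are unbounded, and no identifiability condition is assumed. Lower bounds show that neither the rate nor the range of widths can be improved, and that the logistic activation must pay for the pruned nodes.

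## 1 Introduction

Wide networks are convenient to train and expensive to deploy. Removing whole nodes lowers the cost of prediction because it shrinks the weight matrices. Ideally, one could start from a very generous architecture and end with the nodes, and the accuracy, that knowledge of the right architecture would have given.

Jantre, Bhattacharya and Maiti (2021), henceforth JBM, introduced the spike-and-slab independent Gaussian (SS-IG) model for this purpose. Suppose that layer $l$ starts with $k_l$ nodes and that $s_l$ of them suffice. Their Theorem 4.4 gives a squared contraction rate of $n^{-1}\sum_l s_{l+1}(k_l+1)$ plus an approximation error, up to factors in the depth and $\log n$. This bound charges for the nodes that were removed, and it is vacuous once the widths reach $n$. Recovery of the $s_l$ is supported there by experiments only. This paper addresses both points.

**Related Work.** Jantre et al. (2023) extend the JBM bound to other slabs, with the same dependence on $k_l$. Chérief-Abdellatif (2020) and Bai et al. (2020) treat variational edge selection. Adaptive near-minimax rates over smoothness classes are known for the exact posterior of a node-sparse network, together with an upper bound on its size (Kong et al., 2023). They are also known for variational posteriors aggregated over architectures (Ohn and Lin, 2024) and for heavy-tailed weights (Castillo and Egels, 2025). These works give neither the parametric rate nor exact layer widths.

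Consistent estimation of the number of nodes is known for one hidden layer (Rynkiewicz, 2006; Ho and Dinh, 2021). Ho and Dinh assume bounded weights and a fixed initial width, and they leave deep networks open. Sun, Song and Liang (2022) and Sun, Xiong and Liang (2021) obtain structure selection and asymptotic normality for exact posteriors of deep networks. They assume that posterior mass near the true distribution also lies near the true structure. Such a property is delicate, because the functions computed by a fixed architecture do not form a closed set (Petersen et al., 2021).

Several of our tools are borrowed. The oracle inequality combines bracketing (Wong and Shen, 1995), weighted sums over models (Barron et al., 1999) and comparison with a variational candidate (Zhang and Gao, 2020). We use Doob's theorem as Nobile (1994) and Miller (2023) use it for mixtures. The local Gaussian limit has the form found by Wang and Blei (2019) for regular models. Our negative results are in the spirit of Coker et al. (2022), who study dense mean-field networks.

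**Detailed Contributions.**

1. We improve the squared rate of JBM by at least a factor $\log n$. When $\psi(0)=0$, suitable inclusion probabilities also replace their count $\sum s_{l+1}(k_l+1)$ by $\sum s_{l+1}(s_l+1)$. One extra factor in the prior makes the bound adaptive (Theorem 4.5 and Corollary 4.8).
2. Our main result is that the SS-IG variational posterior recovers every layer width of almost every deep tanh or swish network and contracts at the rate $n^{-1/2}$ (Theorem 4.6). The key step shows that a generic network is not a limit of networks of a fixed architecture that is narrower in even one layer (Lemma 4.3).
3. We prove lower bounds for the rate, for the admissible width, and for bounded activations with $\psi(0)\ne0$ (Theorem 4.7).

## 2 Regression with deep networks

We observe $n\ge2$ independent pairs with
$$Y_i=\eta_0(X_i)+e_i,\qquad X_i\sim U[0,1]^p,\quad e_i\sim N(0,1),$$
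where $e_i$ is independent of $X_i$ and $\eta_0\in L_2$. A network with $L\ge 1$ hidden layers of widths $k_1,\dots,k_L$ is defined by
$$h_0=x,\qquad u_{l+1}=v_l+W_lh_l,\qquad h_l=\psi(u_l),\qquad \eta=u_{L+1}.$$
Put $k_0=p$, $k_{L+1}=1$ and $\bar k=\max_{1\le l\le L}k_l$. We assume that $\psi$ is 2-Lipschitz with $|\psi(0)|\le1$. This covers ReLU, tanh, the logistic function and swish, $\psi(u)=u/(1+e^{-u})$.

Let $\ell_n(\eta)$ be the log-likelihood ratio of $\eta$ against $\eta_0$, and let $\mathbb E_0$ denote expectation under the truth. The squared Hellinger distance between two regression models is
$$d_{\rm H}^2(\eta,\eta')=\int\big(1-e^{-(\eta-\eta')^2/8}\big)\,dx .$$
Without arguments, $d_{\rm H}$ is the distance to $\eta_0$.

## 3 Spike-and-slab selection of nodes

Let $z_{lj}\in\{0,1\}$ indicate whether node $j$ of hidden layer $l$ is active. A pattern $z$ has widths $s_l=\sum_jz_{lj}$. We put $s_0=p$, $s_{L+1}=1$ and $|s|=\sum_{l=1}^Ls_l$.

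An inactive node outputs $\psi(0)$, so its outgoing weights matter only if $\psi(0)\ne0$. Set $\bar s_l=s_l$ if $\psi(0)=0$, and $\bar s_l=k_l$ otherwise. Given $z$, the network is a function $\eta_\omega$ of a vector $\omega$ of
$$D(s)=\sum_{l=0}^Ls_{l+1}(\bar s_l+1)$$
*live* weights and biases. Up to relabelling, the map $\omega\mapsto\eta_\omega$ depends only on $s$.

**Prior:** The incoming weights and bias of an inactive node are zero. Those of active nodes and of the output are independent $N(0,1)$. For $b\ge0$,
$$\pi(z)\propto e^{-bD(s)}\prod_{l,j}\lambda_l^{z_{lj}}(1-\lambda_l)^{1-z_{lj}} .$$
The case $b=0$ is the SS-IG prior. Define
$$\alpha_l=\log\frac{1-\lambda_l}{\lambda_l},\qquad a_l=\alpha_l-\log k_l,\qquad {\rm pen}(s)=\sum_{l=1}^La_ls_l+bD(s).$$
If $\pi_0$ is the prior with $a_l=b=0$, then $\pi\propto e^{-{\rm pen}}\pi_0$.

**Variational family:** We keep the family of JBM. Nodes are independent and $z_{lj}\sim{\rm Ber}(\gamma_{lj})$ with $\gamma_{lj}\in[0,1]$. The incoming weights of an active node, or of the output, are independent Gaussians with free means and variances. Put $\Gamma_l=\sum_j\gamma_{lj}$. Independence across layers gives $E_qD(s)=D(\Gamma)$ and $E_q{\rm pen}(s)={\rm pen}(\Gamma)$.

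**Variational posterior:** Let $\pi^*$ be a measurable minimizer, over this family, of the Kullback–Leibler divergence to the ordinary, untempered posterior. Equivalently, $\pi^*$ minimizes
$$J(q)=-E_q\ell_n+d_{\rm KL}(q,\pi_0)+{\rm pen}(\Gamma).\tag{1}$$
Let $\Phi$ be the standard Gaussian law on $\mathbb R^{D(s)}$, and define
$$F_s(\rho)=-\int\ell_n(\eta_\omega)\,d\rho+d_{\rm KL}(\rho,\Phi),\qquad m_s=\int e^{\ell_n}\,d\Phi .$$
Let $q_z$ be the law of the live weights given $z$, and let $H(q)$ be the Shannon entropy of $z$. The chain rule gives
$$J(q)=E_q\{F_s(q_z)+K_z\}+\Big\{\sum_l\Gamma_l\log k_l-H(q)+c_0\Big\}+{\rm pen}(\Gamma).\tag{2}$$
Here $K_z\ge0$ is the divergence of the weights that are not live, and it vanishes when they follow the prior. The second bracket is the divergence between the laws of $z$ under $q$ and $\pi_0$, so it is nonnegative. Its constant is $c_0=\sum_lk_l\log(1+1/k_l)\le L$.

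By Jensen's inequality, $F_s(\rho)\ge-\log m_s$. Since $\mathbb E_0m_s=1$, we have $\sum_se^{-|s|}m_s=O_P(1)$ for fixed $L$. Hence, uniformly in $s$ and $\rho$,
$$F_s(\rho)\ge-|s|-O_P(1).\tag{3}$$

## 4 Contraction rates of the variational posterior

We first recall the result to be improved. Fix widths $s$ and bounds $B_l\ge1$. Let $\xi$ be the least value of $\|\eta-\eta_0\|_\infty^2$ over networks with at most $s_l$ active nodes in layer $l$ whose rows of $(v_l,W_l)$ have $\ell_1$ norm at most $B_l$. Put
$$\mathcal U=(L+1)^2\sum_{l=0}^L\log\{n(L+1)k_{l+1}(k_l+1)\},$$
$$\vartheta_l=\frac{B_l^2}{k_l+1}+\sum_{m\ne l}\log B_m+L+\log\{nk_{l+1}(k_l+1)\mathcal U\}.$$
JBM take $b=0$ and
$$-\log\lambda_{l+1}=\log k_{l+1}+C_l(k_l+1)\vartheta_l.\tag{4}$$
They show that $\pi^*(d_{\rm H}>M_n\epsilon_{\rm JBM})\to0$ in probability for $M_n\to\infty$, where
$$\epsilon_{\rm JBM}^2=(\xi+r)\,\mathcal U,\qquad r=\frac1n\sum_{l=0}^Ls_{l+1}(k_l+1)\vartheta_l .$$

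Our rate is defined as follows. Put $\nu=(L+2)\log(9n)$. For a *reference network* with widths $s\le k$ and live weights $\omega^\circ$, let
$$\epsilon^2=\|\eta_{\omega^\circ}-\eta_0\|_2^2+\frac1n\Big\{\|\omega^\circ\|_2^2+\nu D(s)+\sum_{l=1}^Ls_l\log k_l\Big\}.\tag{5}$$

The first two lemmas hold for every activation of Section 2. All four lemmas are proved in Appendix A.

**Lemma 4.1 (Likelihood bound).** *There is a random variable $U\ge0$ with $\mathbb E_0e^U\le3$ such that, for all $s$ and $\rho$,*
$$n\int d_{\rm H}^2\,d\rho\le\tfrac12F_s(\rho)+3\nu D(s)+U .$$

**Lemma 4.2 (Gaussian candidate).** *If $\epsilon\le1$ and $\rho=N(\omega^\circ,e^{-2\nu}I)$, then*
$$\mathbb E_0F_s(\rho)\le n\|\eta_{\omega^\circ}-\eta_0\|_2^2+\tfrac12\|\omega^\circ\|_2^2+\nu D(s)+1 .$$

The next two lemmas concern the following setting.

**(N)** The activation is tanh or swish, and $L$ and $p$ are fixed. The truth is a fixed network $\eta_0=\eta_{\omega_0}$ with $L$ hidden layers of widths $s^0_l\ge1$. We write $D_0=D(s^0)$.

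A weight vector is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every vector is generic. A *symmetry* permutes nodes within layers and, for tanh, may also reverse the signs of all weights and the bias attached to a node. The symmetries form a finite group that preserves both $\eta_\omega$ and $\Phi$.

**Lemma 4.3 (Layer-wise separation).** *Assume (N) with $\omega_0$ generic. If $s_l<s^0_l$ for at least one $l$, then $\inf_{\omega\in\mathbb R^{D(s)}}d_{\rm H}(\eta_\omega,\eta_0)>0$.*

**Lemma 4.4 (Evidence and local limit).** *Assume (N). Let $F^*$ be the infimum of $F_{s^0}$ over Gaussian laws with diagonal covariance. For Lebesgue-almost every $\omega_0$, the matrix $\mathcal I=\int\nabla_\omega\eta_{\omega_0}\nabla_\omega\eta_{\omega_0}^\top dx$ is nonsingular and the following hold.*

1. *$F^*\le\frac{D_0}2\log n+O_P(1)$. Moreover, there is $0\le R=O_P(1)$ such that $F_s(\rho)\ge F^*-(|s|-|s^0|)-R$ for all $s\ge s^0$ and all $\rho$.*
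2. *Suppose $\hat\rho=N(\hat\mu,{\rm diag}\,\hat\sigma^2)$ satisfies $F_{s^0}(\hat\rho)\le F^*+o_P(1)$. Then $8n\int d_{\rm H}^2\,d\hat\rho\rightsquigarrow D_0+\chi^2_{D_0}$ and, after a data-dependent symmetry,*
$$\sqrt n(\hat\mu-\omega_0)\rightsquigarrow N(0,\mathcal I^{-1}),\qquad n\hat\sigma_i^2\to1/\mathcal I_{ii}\ \text{ in probability}.\tag{6}$$

From now on, $\gamma$ and $\Gamma$ refer to $\pi^*$.

**Theorem 4.5 (Oracle inequality).** *Let $a_l\ge0$ and $b\ge0$. For every reference network with $\epsilon\le1$, there is a random variable $T\ge0$ with $\mathbb E_0T\le2n\epsilon^2+{\rm pen}(s)$ such that*
$${\rm pen}(\Gamma)\le T,\qquad n\int d_{\rm H}^2\,d\pi^*\le T+3\nu D(\Gamma).$$

**Theorem 4.6 (Exact rate and node recovery).** *Assume (N). Let $k_l\ge s^0_l$, $\lambda_l$ and $b\ge0$ depend on $n$. Suppose that $\Lambda_n=\min_l\log(1/\lambda_l)$ satisfies*
$$2\log(n\bar k)\le\Lambda_n=o(n),\qquad \max_l\log(1/\lambda_l)+b=O(\Lambda_n).\tag{7}$$
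*Then the following hold for every $\omega_0$ outside a Lebesgue-null set, which does not depend on these sequences.*

1. *The pattern $\hat z_{lj}=\mathbb 1\{\gamma_{lj}>1/2\}$ has widths exactly $s^0$ with probability tending to one, and $\pi^*(z\ne\hat z)=o_P(1/n)$.*
2. *$\pi^*(d_{\rm H}>M_n/\sqrt n)\to0$ in probability for every $M_n\to\infty$. More precisely,*
$$8n\int d_{\rm H}^2\,d\pi^*\rightsquigarrow D_0+\chi^2_{D_0}.$$
3. *The variational means and variances of the live weights of $\hat z$ satisfy (6).*

**Remark (Comparison of rates).** *Condition (7) holds for the SS-IG prior with $\lambda_l=(n\bar k)^{-2}$ whenever $\log\bar k=o(n)$. For a fixed initial architecture, it also holds for JBM's own choice (4) with fixed $B_l,C_l\ge1$. For the true widths, $\epsilon_{\rm JBM}$ is at least of order $\sqrt{\bar k/n}\,\log n$. Theorem 4.6 removes both the width and the logarithm.*

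**Theorem 4.7 (Lower bounds).** *Let $0<\varepsilon\le1/4$. Parts 1 and 2 hold for all data and all hyperparameters.*

1. *$\pi^*(d_{\rm H}\le\varepsilon)\le3\varepsilon\sqrt{n+1}$.*
2. *If $|\psi|\le1$ and $\psi(0)\ne0$, then*
$$\pi^*\big(d_{\rm H}\le\varepsilon,\ s_L\le k_L/2\big)\le\frac{5\varepsilon}{|\psi(0)|}\sqrt{\frac{n+1}{k_L}} .$$
3. *Let $\psi(0)=0$ and $b=0$, and fix $L\ge2$ and $\eta_0$. Suppose that all layers share a width $k\ge e^{cn}$, where $c>\|\eta_0\|_2^2$, and an arbitrary inclusion probability $\lambda_n$. Then, for fixed $N\ge1$, there is no pattern $\hat z$ with $N$ active nodes such that $\pi^*(\hat z)\to1$ in probability.*

Thus $n^{-1/2}$ is the exact rate in Theorem 4.6, and the requirement $\log\bar k=o(n)$ cannot be relaxed. A logistic network that prunes half of its last hidden layer cannot contract faster than $\sqrt{k_L/n}$.

**Proof of Theorem 4.5**

Let $q^\circ$ put mass one on a pattern of widths $s$. Give its live weights the law of Lemma 4.2, and give the other weights their prior law. Put $V=\log^+\int e^{\ell_n}d\pi_0$, so that $\mathbb E_0V\le\log2$. Let $T=J(q^\circ)+V+U$.

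By (2), Lemma 4.2 and the inequality $L+3\le\nu\le\nu D(s)$, we have $\mathbb E_0T\le2n\epsilon^2+{\rm pen}(s)$. Jensen's inequality in (1) gives
$$0\le{\rm pen}(\Gamma)\le J(\pi^*)+V\le J(q^\circ)+V\le T .$$
By (2), $E_{\pi^*}F_s(\pi^*_z)\le J(\pi^*)\le J(q^\circ)+V$. Averaging Lemma 4.1 over $z$ gives the second inequality. ∎

**Proof of Theorem 4.6**

**Discussion.** Among networks of bounded size, a missing node costs order $n$ in the objective, by Lemma 4.3. An extra node costs at least about $\Lambda_n$, by Lemma 4.4. Randomizing the pattern gains entropy, and we show that this gain is smaller than those costs.

**Proof.** Take $\omega_0$ generic and outside the null set of Lemma 4.4. Write $N=|s^0|$ and $H=H(\pi^*)$, and let $E$ denote expectation under $\pi^*$. The inequalities below hold on events whose probability tends to one. Define
$$G(z)=F_s(\pi^*_z)-F^*+\sum_l\alpha_l(s_l-s^0_l)+b\{D(s)-D_0\}.$$
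Comparing $\pi^*$ in (2) with laws supported on one pattern of widths $s^0$ gives
$$EG\le H.\tag{8}$$

*Step 1: lower bounds for $G$.* Note that $\alpha_l\ge\Lambda_n-1$. We distinguish three classes of patterns, which together cover all cases.

(a) If $s\ge s^0$, Lemma 4.4 gives $G\ge(\Lambda_n-2)\|s-s^0\|_1-R$.

(b) By (3), (7) and the upper bound on $F^*$, every pattern satisfies $G\ge(\Lambda_n-2)|s|-C\Lambda_n$ for a constant $C$. So there is a constant $N_1\ge6N+2$ such that $G\ge\frac34\Lambda_n(|s|+N)$ whenever $|s|>N_1$.

(c) Only finitely many $s$ satisfy $|s|\le N_1$ and $s\not\ge s^0$. For these, Lemmas 4.1 and 4.3 and $\Lambda_n=o(n)$ give $G\ge cn$ for a constant $c>0$.

Consequently every pattern satisfies
$$G(z)\ge\tfrac34\Lambda_n\|s-s^0\|_1-R.\tag{9}$$

*Step 2: enough nodes are almost surely active.* The second bracket in (2) is nonnegative, so $H\le\frac12\Lambda_n|\Gamma|+L$. With (8) and (9), this gives
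$$\tfrac34\Lambda_n(|\Gamma|-N)-R\le\tfrac12\Lambda_n|\Gamma|+L .$$
Hence $|\Gamma|\le3N+1$ and $H=O(\Lambda_n)$. By (8), class (c) has $\pi^*$-probability at most $(H+R)/(cn)=o_P(1)$.

Let $\tilde z$ activate, in each layer $l$, the $s^0_l$ nodes with the largest $\gamma_{lj}$. Let $\tau_-$ be the sum of $1-\gamma_{lj}$ over these nodes, and let $\tau_+$ be the sum of $\gamma_{lj}$ over all others. Put $\tau=\tau_-+\tau_+$.

Fix $\delta>0$, and suppose that the $s^0_l$-th largest probability in some layer $l$ is at most $1-\delta$. For $\gamma\le1-\delta$ we have $1-\gamma\ge e^{-\gamma/\delta}$. So, with probability at least $e^{-(3N+1)/\delta}$, all nodes of that layer outside the top $s^0_l-1$ are inactive. Given this event, Markov's inequality gives $|s|\le N_1$ with probability at least $1/2$. Class (c) would then have probability at least $e^{-(3N+1)/\delta}/2$. It follows that $\tau_-=o_P(1)$.

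*Step 3: the other nodes are inactive.* The binary entropy of $t$ is at most $t\log(e/t)$. Also $\tau\log(eK/\tau)\le x\tau+Ke^{-x}$ for all $K,x>0$. By concavity and (7),
$$H\le\tau\log(eL\bar k/\tau)\le0.7\Lambda_n\tau+Ln^{-1.4}.\tag{10}$$
Restricting to the event that all nodes of $\tilde z$ are active gives $E\|s-s^0\|_1\ge(1-\tau_-)\tau_+$. Then (8)–(10) give
$$\tfrac34(1-\tau_-)\tau_+\le0.7(\tau_-+\tau_+)+o_P(1),$$
so $\tau=o_P(1)$. In particular, $\tilde z=\hat z$.

*Step 4: refinement.* With probability at least $\tau(1-\tau)$, the pattern $z$ differs from $\hat z$ in exactly one node. Thus $E\|s-s^0\|_1\ge\tau(1-\tau)$. Also $\pi^*(z\ne\hat z)\le\tau$. Applying (9) only to patterns $z\ne\hat z$, we obtain
$$EG\ge\pi^*(\hat z)G(\hat z)+\tfrac34\Lambda_n\tau(1-\tau)-R\tau\ge\pi^*(\hat z)G(\hat z)+0.72\Lambda_n\tau .$$
By (8) and (10),
$$\pi^*(\hat z)G(\hat z)+0.02\Lambda_n\tau\le Ln^{-1.4}.$$
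Here $G(\hat z)=F_{s^0}(\pi^*_{\hat z})-F^*\ge0$. Therefore $n\tau\to0$ and $G(\hat z)\to0$ in probability.

This proves part 1. Lemma 4.4, applied to $\hat\rho=\pi^*_{\hat z}$, proves part 3. Since $d_{\rm H}\le1$, the integrals of $d_{\rm H}^2$ under $\pi^*$ and $\hat\rho$ differ by at most $\tau$. Part 2 now follows from Lemma 4.4 and Markov's inequality. ∎

**Proof of Theorem 4.7**

Let $\sigma_j^2$ be the variational variance of the $j$-th output weight. It enters $J$ only through
$$\tfrac12\sigma_j^2\Big\{1+\sum_iE_qh_{Lj}(X_i)^2\Big\}-\log\sigma_j .$$
At the minimum, $\sigma_j^2\ge1/(n+1)$ if $|\psi|\le1$. The same calculation shows that the output bias always has variance $1/(n+1)$.

Suppose two functions within $\varepsilon$ of $\eta_0$ differ by a constant $t$. The triangle inequality gives $1-e^{-t^2/8}\le4\varepsilon^2$, so $|t|\le7\varepsilon$. Hence a fixed function plus a Gaussian constant of standard deviation $\varsigma$ lies within $\varepsilon$ of $\eta_0$ with probability at most $3\varepsilon/\varsigma$.

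For part 1, condition on everything except the output bias. For part 2, condition on everything except the output weights of inactive nodes. When $s_L\le k_L/2$, these add a Gaussian constant of variance at least $\psi(0)^2k_L/\{2(n+1)\}$.

For part 3, suppose that $\pi^*(\hat z)\to1$. Then $\sum|\gamma_{lj}-\hat z_{lj}|\le-\log\pi^*(\hat z)=o_P(1)$. Hence $|\Gamma|=N+o_P(1)$, and $H=o_P(\log k)$ by the first inequality in (10).

Compare $\pi^*$ with the law under which layer 1 follows the prior, the later layers are inactive, the output bias is $N(0,1/n)$, and the other output weights follow the prior. Write $\alpha$ for the common value of $\alpha_l$. For this law,
$$J-c_0=\tfrac n2\|\eta_0\|_2^2+o_P(n)-k\log(1+e^{-\alpha}).$$
By (2) and (3),
$$k\log(1+e^{-\alpha})+\alpha\{N+o_P(1)\}\le\Big\{\frac{\|\eta_0\|_2^2}{2c}+o_P(1)\Big\}\log k .$$
The constant on the right is less than $1/2$, so the inequality fails if $\alpha\ge\frac12\log k$. If $0\le\alpha<\frac12\log k$, the left side is at least $\sqrt k/2$. If $\alpha<0$, its first term is at least $k(\log2+|\alpha|)/2$. Each case is a contradiction. ∎

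We now turn Theorem 4.5 into rates for three choices of hyperparameters.

**Corollary 4.8.**

1. *If $b=3\nu$ and $0\le a_l\le2\log(nk_l)$, then $\mathbb E_0\int d_{\rm H}^2\,d\pi^*\le12\inf\epsilon^2$, the infimum being over all reference networks.*
2. *Fix a reference network with $\epsilon\le1$ and all $s_l\ge1$. Take $b=0$ and $a_l=n\epsilon^2/(Ls_l)$. For $M\ge1$, with probability at least $1-3/M$, we have $\Gamma_l\le MLs_l$ for all $l$ and $\int d_{\rm H}^2\,d\pi^*\le4M^2L^2\epsilon^2$.*
3. *For the prior (4) with $1\le C_l\le C$, we have $\mathbb E_0\int d_{\rm H}^2\,d\pi^*\le C'L^2(\xi+r)$, where $C'$ depends only on $C$.*

The proof is in Appendix A. It also shows that the network defining $\xi$ has $\epsilon^2\lesssim L(\xi+r)$. Since $\mathcal U\ge L^3\log n$, all three squared rates are then $O(\epsilon_{\rm JBM}^2/\log n)$.

**Remark (Very wide networks).** *Let $L$ be fixed, $\psi(0)=0$ and $n\le k_l\le n^C$. Suppose that networks with at most $D$ bounded live weights approximate $\eta_0$ in $L_2$ at order $D^{-\beta}$. Part 1 gives the rate $(\log n/n)^{\beta/(2\beta+1)}$ without knowledge of $\beta$. In this regime $\epsilon_{\rm JBM}\ge1$.*

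## 5 Implementation

**Evidence lower bound.** For $b=0$, the objective is that of JBM. For $b>0$, one adds $bD(\Gamma)$ to the negative evidence lower bound, and the normalizing constant of the prior is not needed. When $\psi(0)=0$, $D(\Gamma)$ is the expected operation count of the pruned network. Penalizing this count is an idea used by Gordon et al. (2018). For a common width $k=e^{o(n)}$, the single choice $\lambda_l=(nk)^{-2}$, $b=3\nu$ meets the conditions on the hyperparameters in both Theorem 4.6 and Corollary 4.8(1).

## 6 Conclusion and Discussion

For activations that vanish at the origin, mean-field node selection pays at most a logarithm for the initial width. For almost every tanh or swish network, it asymptotically pays nothing and finds the true layer widths. For the logistic activation, the pruned nodes remain a source of error.

The results concern the global variational optimum and make no claim about a particular optimizer. Theorem 4.6 is pointwise in a fixed true network of known depth, and it does not cover ReLU. The limiting variances in (6) are the usual mean-field ones, $1/\mathcal I_{ii}\le(\mathcal I^{-1})_{ii}$, so credible intervals need not have nominal coverage.

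## Appendix A: Proofs

### A.1 Definitions and cited results

**Definition A.1 (Tower).** Work in the field of quotients of complex-valued analytic functions of $t$ on an open real interval. A *tower of type* $(r_1,\dots,r_L)$ is a sequence of fields
$$A_0=\mathbb C(t),\qquad A_l=A_{l-1}(e^{\phi_{l1}},\dots,e^{\phi_{lr_l}}),$$
with analytic *exponents* $\phi_{li}\in A_{l-1}$. Let $V_l$ be the sum of $\mathbb C$ and the $\mathbb Q$-span of the exponents of levels at most $l$. Thus $V_0=\mathbb C$, and $V_l\subset A_{l-1}$ for $l\ge1$. Two towers are *merged* by joining their exponents level by level.

**Definition A.2 (Gates).** Put $c=2$ for tanh and $c=1$ for swish. The *gate* of a node is $g_{lj}=1/(1+e^{-cu_{lj}})$. Then $h_{lj}=\kappa_{lj}g_{lj}+\kappa'$, where $(\kappa_{lj},\kappa')=(2,-1)$ for tanh and $(u_{lj},0)$ for swish.

A *line* is a set $\{(t,x_2,\dots,x_p)\}$ with $x_2,\dots,x_p$ fixed. On a line, a network of widths $s$ defines a tower of type $s$ with exponents $-cu_{lj}$.

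We use four published results.

- **Ax's theorem** (Ax, 1971). If $m\ge1$ analytic functions $f_i$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.
- **Uniform finiteness** (Wilkie, 1996; van den Dries, 1998, Chapter 3). In a family of subsets of $\mathbb R$ definable in the real exponential field, the number of connected components is bounded.
- **Transseries** (van den Dries et al., 1997; Aschenbrenner et al., 2017, Appendix A). The field $\mathbb T$ of logarithmic-exponential series is a non-archimedean elementary extension of the real exponential field. It is a subfield of a field of Hahn series with real coefficients, and each of its elements has countable support. If $f$ has constant coefficient $f_0$ and infinitesimal part $\varepsilon$, then $\exp f=\mathfrak m\,e^{f_0}\sum_j\varepsilon^j/j!$ for a monomial $\mathfrak m$.
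- **Doob's theorem** (Ghosal and van der Vaart, 2017, Section 6.2). Consider i.i.d. Euclidean observations whose law is a measurable one-to-one function of a parameter in a Borel subset of a Polish space. For prior-almost every true parameter, the posterior mass of each of its neighbourhoods tends to one almost surely.

### A.2 General lemmas

**Lemma A.3.** *If $\|\omega\|_1,\|\omega'\|_1\le B$, then $\|\eta_\omega-\eta_{\omega'}\|_\infty\le(1+2B)^L\|\omega-\omega'\|_1$.*

*Proof.* By induction, the outputs of layer $l$ are bounded by $(1+2B)^l$. Let $\Delta_l$ be the largest difference of pre-activations in layer $l$, with $\Delta_0=0$. Let $\delta_l$ be the $\ell_1$ distance between the two values of $(v_l,W_l)$. Then $\Delta_{l+1}\le2B\Delta_l+(1+2B)^l\delta_l$. Iterating gives the claim. ∎

**Lemma A.4.** *In any tower, let $\phi_1,\dots,\phi_m\in A_{l-1}$ be analytic and $\mathbb Q$-linearly independent modulo $V_{l-1}$. Then $e^{\phi_1},\dots,e^{\phi_m}$ are algebraically independent over $A_{l-1}$.*

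*Proof.* Choose exponents $f_1,\dots,f_d$ forming a basis of $V_{l-1}/\mathbb C$. The field $A_{l-1}$ is algebraic over $\mathbb C(t,e^{f_1},\dots,e^{f_d})$, so its transcendence degree is at most $d+1$. After adjoining the $e^{\phi_i}$, it contains all the $f_j$ and $\phi_i$ and their exponentials. By Ax's theorem, its transcendence degree is then at least $d+m+1$. ∎

**Lemma A.5.** *Merge the tower of a generic network on a line with any other tower. Call the resulting fields $E_l$ and the resulting spaces $V_l$. For each $l$:*

1. *the $u_{lj}$ are $\mathbb Q$-linearly independent modulo $V_{l-1}$;*
2. *the $g_{lj}$ are algebraically independent over $E_{l-1}$;*
3. *$1,h_{l1},\dots,h_{ls_l}$ are linearly independent over $E_{l-1}$.*

*Proof.* Statement 1 implies statement 2 by Lemma A.4. It also gives $0\ne\kappa_{lj}\in E_{l-1}$, so statement 3 follows.

We prove statement 1 by induction. For rational $q_j$, not all zero, genericity gives $\sum_jq_j(W_{l-1})_{j1}\ne0$. For $l=1$, the combination $\sum_jq_ju_{1j}$ is therefore not constant. For $l\ge2$, statement 3 at level $l-1$ shows that $\sum_jq_ju_{lj}\notin E_{l-2}$, and $E_{l-2}$ contains $V_{l-1}$. ∎

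**Lemma A.6.** *Suppose that a generic network of widths $s$, restricted to an interval of a line, belongs to the top field $A_L$ of a tower of type $(r_1,\dots,r_L)$. Then $r_l\ge s_l$ for every $l$.*

*Proof.* Merge the two towers as in Lemma A.5. We argue downwards in $l$ from the hypothesis
$$u_{l+1,1}\in E_{l-1}(e^{\phi_{l1}},\dots,e^{\phi_{lr_l}}),\tag{11}$$
which holds for $l=L$. Let $S=V_{l-1}+{\rm span}_{\mathbb Q}(\phi_{l1},\dots,\phi_{lr_l})$.

Suppose that some $u_{lj}\notin S$. Choose a $\mathbb Q$-linear map $\chi:V_l\to\mathbb Q$ that vanishes on $S$ but not at this $u_{lj}$. Choose exponents of level $l$ that form a basis of $V_l/V_{l-1}$. By Lemma A.4, their exponentials form a transcendence basis of $E_l$ over $E_{l-1}$. So there is a derivation $\partial$ of $E_l$ that vanishes on $E_{l-1}$ and satisfies $\partial e^\phi=\chi(\phi)e^\phi$ for these basis exponents.

The same formula holds for every exponent $\phi$ of level $l$, because a power of $e^\phi$ is a Laurent monomial in the basis exponentials times an element of $E_{l-1}$. By (11),
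$$0=\partial u_{l+1,1}=c\sum_j(W_l)_{1j}\,\kappa_{lj}\,\chi(u_{lj})\,g_{lj}(1-g_{lj}).$$
This contradicts Lemma A.5(2).

Hence all $u_{lj}$ lie in $S$, and Lemma A.5(1) gives $s_l\le r_l$. If $l\ge2$, then $u_{l1}\in S\subset E_{l-2}+A_{l-1}$, which gives (11) at level $l-1$. ∎

The next lemma is auxiliary. For tanh, identifiability is due to Fefferman (1994); see also Vlačić and Bölcskei (2021). The rank statement is due to Fukumizu (1996) for one hidden layer and to Grohs and Trödler (2026) for deep tanh networks. We include one proof that covers both activations.

**Lemma A.7.** *At a generic weight vector, $\mathcal I$ is nonsingular. Two generic networks with $L$ nonempty hidden layers that compute the same function have the same widths and differ by a symmetry.*

*Proof. Rank.* Denote a directional derivative in the weights by a dot, and suppose that $\dot\eta\equiv0$. On each line we have $\dot u_{lj}\in E_{l-1}$ and
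$$\dot u_{l+1,i}=\dot v_{li}+\sum_j(\dot W_l)_{ij}h_{lj}+\sum_j(W_l)_{ij}\psi'(u_{lj})\dot u_{lj}.$$
Here $\psi'(u_{lj})$ is a quadratic polynomial in $g_{lj}$ over $E_{l-1}$, with leading coefficient $-c\kappa_{lj}$. If $\dot u_{l+1}=0$, the coefficient of $g_{lj}^2$ gives $\dot u_{lj}=0$. Lemma A.5(3) then gives $\dot v_l=0$ and $\dot W_l=0$. Descending, we find $\dot u_1=0$ on every line, so the direction is zero.

*Identifiability.* Fix a line, merge the two towers, and mark the second network with tildes. Suppose that some pre-activation of layer $l+1$ equals, up to sign, one of the second network in that layer. This holds for $l=L$.

The exponents of level $l$ generate a free abelian subgroup of $V_l/V_{l-1}$. Choose integer combinations of them that form a basis, and let $y=(y_1,\dots,y_m)$ be their exponentials. By Lemma A.4, we may treat the $y_i$ as indeterminates over an algebraic closure $K$ of $E_{l-1}$. We have $e^{-cu_{li}}=B_iy^{m_i}$ with $B_i\in K^\times$, and the integer vectors $m_i$ are linearly independent by Lemma A.5. The same holds for the second network. The assumed equality becomes
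$$\sum_i\frac{\beta_i}{1+B_iy^{m_i}}-\sum_j\frac{\tilde\beta_j}{1+\tilde B_jy^{\tilde m_j}}\in K,\qquad \beta_i,\tilde\beta_j\in K^\times .$$

Write $m_i=d\,\mathbf e$ with $\mathbf e$ primitive and $d\ge1$. In the Laurent polynomial ring, $1+B_iy^{m_i}$ is a unit times the product of the $d$ distinct primes $y^{\mathbf e}-\varrho$, where $\varrho^d=-1/B_i$. Primes with nonparallel $\mathbf e$ are not associated. Hence no pole cancels within either sum, and the two sums have the same poles.

Grouping the poles by direction gives a bijection $i\leftrightarrow j$ with $\tilde B_jy^{\tilde m_j}=(B_iy^{m_i})^{\pm1}$. The exponents are real, so $\tilde u_{lj}=\pm u_{li}$. This continues the induction down to $l=1$.

There are finitely many possible matchings. One of them holds on a set of lines of positive measure, and hence everywhere by analyticity. Reorder the nodes accordingly.

For tanh, a symmetry removes all the signs. For swish, let $S$ be the set of nodes of layer $l$ with a minus sign, and note that $\psi(-u)=\psi(u)-u$. Lemma A.5(3), applied to $\tilde u_{l+1,1}=\pm u_{l+1,1}$, shows that $\sum_{j\in S}(W_l)_{1j}u_{lj}$ is constant. Thus $\sum_{j\in S}(W_l)_{1j}(W_{l-1})_{j1}=0$, and genericity forces $S=\emptyset$.

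All pre-activations now agree. They determine the weights, by Lemma A.5(3) and the linear independence of $1,x_1,\dots,x_p$. ∎

### A.3 Proofs of the lemmas and the corollary of Section 4

**Proof of Lemma 4.1.** For each $s$ with $D(s)=d\le n$, cover the ball $\|\omega\|_1\le4n$ by cells of $\ell_1$ radius $n^{-2}(9n)^{-L}$ centred in that ball. A volume bound shows that $(9n)^{(L+3)d}$ cells suffice. At most $(n+1)^L$ vectors $s$ have $D(s)=d$. Hence
$$\sum_{\rm cells}e^{-2\nu D(s)}\le\sum_{d\ge1}(9n)^{-d}\le1/8 .$$

By Lemma A.3, every function in a cell is within $n^{-2}$ of the central function $f$. Let $\varphi$ be the standard normal density, and put $\bar p(x,y)=\sup_{|t|\le n^{-2}}\varphi(y-f(x)-t)$. Then $\int\bar p\le1+n^{-2}$, and $\bar p$ dominates the density $p_\eta$ of each member of the cell. Since $(\sqrt{\bar p}-\sqrt{p_\eta})^2\le\bar p-p_\eta$, the Cauchy–Schwarz inequality gives
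$$\int\sqrt{\bar p\,p_{\eta_0}}\le1-d_{\rm H}^2(\eta,\eta_0)+1/n$$
for every $\eta$ in the cell. Taking $n$-th powers, $\mathbb E_0\sup_{\rm cell}e^{\ell_n/2+nd_{\rm H}^2}\le e$.

Define $U$ by
$$e^U=1+\exp\Big(\tfrac14\sum_ie_i^2-n\Big)+\sum_{\rm cells}e^{-2\nu D(s)}\sup_{\rm cell}e^{\ell_n/2+nd_{\rm H}^2}.$$
Then $\mathbb E_0e^U\le3$. We claim that for all $s$ and $\omega$,
$$\tfrac12\ell_n+nd_{\rm H}^2\le2\nu D(s)+\tfrac18\|\omega\|_2^2+U.\tag{12}$$
On the cells this is immediate. Elsewhere $D(s)>n$ or $\|\omega\|_2^2>16n$, so the right side is at least $2n+U$. The left side is at most $\frac14\sum e_i^2+n$, which proves the claim.

Finally, $\int e^{\|\omega\|_2^2/4}d\Phi=2^{D(s)/2}$. The Donsker–Varadhan inequality gives
$$\tfrac18\int\|\omega\|_2^2\,d\rho\le\tfrac12d_{\rm KL}(\rho,\Phi)+\tfrac14D(s).$$
Integrating (12) against $\rho$ completes the proof. ∎

**Proof of Lemma 4.2.** Since $\epsilon\le1$, we have $D(s)\le n$ and $\|\omega^\circ\|_1\le n$. Put $\sigma=e^{-\nu}$, write $\omega=\omega^\circ+\sigma\zeta$, and let $S=\|\zeta\|_1$. Then $(ES^j)^{1/j}\le n\sqrt j$. Lemma A.3 and the Cauchy–Schwarz inequality give
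$$\big(E\|\eta_\omega-\eta_{\omega^\circ}\|_\infty^2\big)^{1/2}\le2n\sigma\,(1+2n+4\sigma n\sqrt L)^L\le2n\sigma(4n)^L\le1/n .$$
Moreover, $-\mathbb E_0\ell_n(\eta)=\frac n2\|\eta-\eta_0\|_2^2$ and $d_{\rm KL}(\rho,\Phi)\le\frac12\|\omega^\circ\|_2^2+\nu D(s)$. The bound follows from $\frac12\|f+g\|_2^2\le\|f\|_2^2+\|g\|_2^2$. ∎

**Proof of Lemma 4.3.** Suppose that networks of widths $s$ converge to $\eta_0$ in Hellinger distance. A subsequence converges almost everywhere. By Fubini's theorem, it converges at almost every $t\in[0,1]$ on some line. Let $f$ be the restriction of $\eta_0$ to this line, and let $f_w$ denote the univariate network of widths $s$ with weights $w$.

By uniform finiteness, the sets $\{t\in[0,1]:|f_w(t)-f(t)|<\varepsilon\}$ have at most $Z$ components, with $Z$ independent of $(w,\varepsilon)$. For every $\varepsilon>0$, one of these sets has measure at least $1/2$. So the following first-order sentence is true in the real exponential field:

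> For every $\varepsilon>0$ there are $w$ and $a\in[0,1]$ such that $|f_w(t)-f(t)|<\varepsilon$ whenever $a<t<a+1/(2Z)$.

The sentence is then true in $\mathbb T$. Take $\varepsilon$ infinitesimal. We obtain weights $w$ in $\mathbb T$ such that, for all real $t$ in some open interval, $f(t)$ is the constant coefficient of the series $f_w(t)$.

Let $\Bbbk\subset\mathbb R$ be the countable field generated by the coefficients of these weights. For any subfield $K\subset\mathbb R$, the series with all coefficients in $K$ form a field. If $u$ is such a series with constant coefficient $u_0$, then $e^{-cu}$ has its coefficients in $K(e^{-cu_0})$.

Evaluate $f_w(t)$ layer by layer. For each real $t$ in the interval, this produces real fields
$$K_0=\Bbbk(t),\qquad K_l=K_{l-1}(e^{x_{l1}},\dots,e^{x_{ls_l}}),\quad x_{lj}\in K_{l-1},$$
with $f(t)\in K_L$. Express each $x_{lj}$, and $f(t)$, as a quotient of polynomials over $\Bbbk$ in $t$ and the exponentials of the preceding levels, with nonzero denominator.

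There are only countably many such lists of formulas. One list is therefore valid for an uncountable set of $t$, and this set contains one of its accumulation points $t_0$. Near $t_0$ the denominators do not vanish, so the formulas define analytic functions and a tower of type $s$. By the identity theorem, $f$ belongs to its top field. Lemma A.6 gives $s\ge s^0$, a contradiction. ∎

**Proof of Lemma 4.4.** Take $\omega_0$ generic, so that $\mathcal I$ is nonsingular by Lemma A.7.

*Local expansion.* The network and its first three derivatives in $\omega$ are bounded by a polynomial in $\|\omega\|$, uniformly on the cube. By Taylor's theorem and the law of large numbers, with probability tending to one,
$$\Big|\ell_n(\omega_0+\zeta/\sqrt n)-\zeta^\top\Delta_n+\tfrac12\zeta^\top\mathcal I_n\zeta\Big|\le\frac{C\|\zeta\|^3}{\sqrt n}\Big(1+\frac{\|\zeta\|}{\sqrt n}\Big)^C\tag{13}$$
for all $\zeta$. Here $\Delta_n\rightsquigarrow N(0,\mathcal I)$ and $\mathcal I_n\to\mathcal I$ in probability.

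Integrate (13) against $\rho=N(\omega_0+\zeta/\sqrt n,\ {\rm diag}(\varsigma^2)/n)$. Uniformly over bounded $(\zeta,\varsigma)$,
$$F_{s^0}(\rho)=\tfrac{D_0}2(\log n-1)+\tfrac12\|\omega_0\|_2^2+\Psi_n(\zeta,\varsigma)+o_P(1),\tag{14}$$
where
$$\Psi_n(\zeta,\varsigma)=\tfrac12\zeta^\top\mathcal I\zeta-\zeta^\top\Delta_n+\tfrac12\sum_i(\mathcal I_{ii}\varsigma_i^2-\log\varsigma_i^2).$$
In particular, $F^*\le\frac{D_0}2\log n+O_P(1)$.

Let $dQ_n=n^{D_0/2}e^{\ell_n}d\Phi$ on $\mathbb R^{D_0}$. Let $\mathcal B(\delta)$ be the union of the balls of radius $\delta$ around the symmetric copies of $\omega_0$. For small fixed $\delta$, (13) gives $\ell_n\le\|\zeta\|\|\Delta_n\|-c'\|\zeta\|^2$ on $\|\zeta\|\le\delta\sqrt n$, with $c'>0$. Hence, for every $M_n\to\infty$,
$$Q_n(\mathcal B(\delta))=O_P(1),\qquad Q_n\big(\mathcal B(\delta)\setminus\mathcal B(M_n/\sqrt n)\big)=o_P(1).$$

*Global mass.* Consider an auxiliary prior that does not depend on $n$. It draws $s\in\{1,2,\dots\}^L$ with probability proportional to $e^{-|s|}$, and then draws $\omega\sim\Phi$. The disjoint union of the spaces $\mathbb R^{D(s)}$, modulo symmetries, is Polish. The generic vectors form a Borel subset of full prior mass, on which the model is one-to-one by Lemma A.7.

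By Doob's theorem, for almost every $\omega_0$ the auxiliary posterior probability of $\{s=s^0,\ \omega\in\mathcal B(\delta)\}$ tends to one. With the previous display, this gives
$$\sum_{s\ge1}e^{-|s|}m_s=O_P(n^{-D_0/2}),\qquad Q_n\big(\mathcal B(M_n/\sqrt n)^c\big)=o_P(1).\tag{15}$$
Part 1 follows from (15), the inequality $F_s(\rho)\ge-\log m_s$ and the upper bound on $F^*$.

*Localization.* Put $A=\mathcal B(M_n/\sqrt n)^c$. The log-sum inequality gives
$$F_{s^0}(\hat\rho)-\tfrac{D_0}2\log n=\int\log\frac{d\hat\rho}{dQ_n}\,d\hat\rho\ge\hat\rho(A)\log\frac1{Q_n(A)}-\log^+Q_n(\mathbb R^{D_0})-\log2 .$$
The left side is bounded above in probability, so (15) gives $\hat\rho(A)=o_P(1)$.

One of the finitely many balls therefore has $\hat\rho$-mass bounded away from zero. Since $\hat\rho$ is Gaussian, its standard deviations and the distance from its mean to the centre of that ball are $O(M_n/\sqrt n)$. This holds for every $M_n\to\infty$. After a symmetry, $\hat\zeta=\sqrt n(\hat\mu-\omega_0)$ and $\hat\varsigma=\sqrt n\,\hat\sigma$ are thus $O_P(1)$.

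*The limit.* By (14), $\Psi_n(\hat\zeta,\hat\varsigma)\le\min\Psi_n+o_P(1)$. The explicit form of $\Psi_n$ gives $\hat\zeta=\mathcal I^{-1}\Delta_n+o_P(1)$ and $\hat\varsigma_i^2=1/\mathcal I_{ii}+o_P(1)$, which is (6).

Finally, $8nd_{\rm H}^2$ at $\omega_0+\zeta/\sqrt n$ differs from $\zeta^\top\mathcal I\zeta$ by at most $n^{-1/2}$ times a polynomial in $\|\zeta\|$. Hence
$$8n\int d_{\rm H}^2\,d\hat\rho=\hat\zeta^\top\mathcal I\hat\zeta+\sum_i\mathcal I_{ii}\hat\varsigma_i^2+o_P(1)\rightsquigarrow\chi^2_{D_0}+D_0 .$$
∎

**Proof of Corollary 4.8.** Since $d_{\rm H}\le1$, reference networks with $\epsilon>1$ give trivial bounds, and we ignore them.

In part 1, ${\rm pen}(s)\le4n\epsilon^2$, so $\mathbb E_0T\le6n\epsilon^2$. Also $3\nu D(\Gamma)\le{\rm pen}(\Gamma)\le T$. Theorem 4.5 gives the claim.

In part 2, ${\rm pen}(s)=n\epsilon^2$, so $T\le Mn\epsilon^2$ with probability at least $1-3/M$. On this event, $\Gamma_l\le T/a_l\le MLs_l$. Hence $\nu D(\Gamma)\le M^2L^2\nu D(s)\le M^2L^2n\epsilon^2$, and Theorem 4.5 applies.

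In part 3, take the network defining $\xi$ as the reference. Each of $\|\omega^\circ\|_2^2$, $D(s)\log n$ and $\sum_ls_l\log k_l$ is at most $nr$. Since $\nu\lesssim L\log n$, we get $\epsilon^2\lesssim L(\xi+r)$. Also ${\rm pen}(s)\le Cnr$, so $\mathbb E_0T\lesssim Ln(\xi+r)$. Finally, $a_l\ge\frac12(k_{l-1}+1)\log n$ and $(k_L+1)\log n\le nr$. These give $D(\Gamma)\log n\le2T+nr$, and Theorem 4.5 completes the proof. ∎
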